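# Minimal Size of Digital Compensators for Weak Volterra Distortions in Phase-Amplitude Modulation-Demodulation Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discrete-time (DT) system formed by a zero-order-hold phase-amplitude modulator, a continuous-time (CT) Volterra distortion, and an ideal band-pass demodulator. The distortion ranges over all models with a given memory depth, a given finite set of degrees that includes 3, and a sufficiently small fixed bound on the sum of absolute coefficients. Inputs are finite-energy signals in the unit ball of $\ell^p$, $2\le p<\infty$. Let $P$ and $N$ be the least numbers of basis systems needed to *model* and to *compensate* every such device with accuracy $\epsilon$. We prove that, as $\epsilon\to0$,
$$N=\exp\Big((2\pi+o(1))\sqrt{P/3}\Big).$$
The lower bound holds for every choice of basis systems. In contrast, a cascade of identical stages needs only $(1+o(1))P$ coefficients, which is optimal among continuously tuned compensators. The same law for $N$ holds for the root-mean-square error on random QAM bursts whose length and constellation size grow suitably as $\epsilon\to0$.

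## 1 Notation and Terminology

| Symbol | Meaning |
|---|---|
| $j$ | the imaginary unit |
| $[a:b]$ | the set $\{a,a+1,\dots,b\}$ |
| $\ell$ | square summable sequences $\mathbb Z\to\mathbb R^2$ |
| $\Vert w\Vert_s$ | the $\ell^s$ norm of $w$ |
| $1_n$ | the unit sample at time $n$ |
| $\hat x(\omega)$ | the Fourier transform $\int x(t)e^{-j\omega t}dt$ |
| $\langle\Omega\rangle$ | $\Omega$ reduced modulo $2\pi$ to $(-\pi,\pi]$ |
| $[s_1\cdots s_n]f$ | the coefficient of $s_1\cdots s_n$ in a power series $f$ |
| $a\sim b$ | $a/b\to1$ |

The sampling interval is 1. The two components of a *DT signal* $w\in\ell$ are its in-phase and quadrature parts. *Systems* are maps between signal spaces, written in boldface, and juxtaposition denotes composition. In proofs, polynomial systems are extended to $\mathbb C^2$-valued signals.

The letter $c$ denotes positive constants that depend only on the fixed data of the problem and may change from line to line. For an accuracy $\epsilon>0$ we write $E=\log(1/\epsilon)$.

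## 2 Introduction and Motivation

Many digital pre-distorters have the form
$$\mathbf C=\sum_{i=1}^N a_i\mathbf C_i .\tag{1}$$
The *basis* $\mathbf C_1,\dots,\mathbf C_N$ is built into the hardware, and the real coefficients $a_i$ are fitted to the device at hand. Volterra series, generalized memory polynomials [3] and band-limited Volterra models [4] are all of this type.

Tanovic, Megretski, Li, Stojanovic and Osqui [1, 2] identify the choice of basis as a central design problem, and study it for the chain
$$u\to\boxed{\mathbf C}\xrightarrow{\ w\ }\boxed{\mathbf M}\xrightarrow{\ x\ }\boxed{\mathbf F}\to\boxed{\mathbf H}\to\boxed{\mathbf D}\to v .$$
The modulator is
$$(\mathbf Mw)(t)=w_1[\lfloor t\rfloor]\cos\omega_ct-w_2[\lfloor t\rfloor]\sin\omega_ct,\qquad \omega_c=2\pi M,\quad M\in\mathbb N.$$
The ideal filter $\mathbf H$ passes the bands $\pm\omega_c+(-\pi,\pi)$, and $\mathbf D$ is the linear demodulator with $\mathbf{DHM}=\mathbf I$. The distortion is $\mathbf F=\mathbf I+\mathbf G$, where
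$$(\mathbf Gx)(t)=\sum_k b_k\prod_{i=1}^{\beta_k}x(t-t_{k,i}).\tag{2}$$
They show that $\mathbf S=\mathbf{DHFM}$ is a short-memory Volterra system followed by a long-memory linear filter. From this they derive a small basis for $2\mathbf I-\mathbf S$, which cancels the distortion to first order.

The question left open is how large a basis must be to reach a *prescribed* accuracy, when the designer may choose any basis at all. We answer it asymptotically for weak distortions whose allowed degrees include 3. If $P$ basis systems are needed to model $\mathbf S$, then $\exp((2\pi+o(1))\sqrt{P/3})$ are necessary and sufficient to invert it. Hence no structure (1) has size polynomial in $P$. A cascade that reuses one set of coefficients in every stage needs only $(1+o(1))P$ of them.

The constructions behind the upper bounds are known in kind. Series inverses go back to Schetzen [5], fixed-point inverses appear in [6], and savings from cascading have been observed experimentally [7]. In approximation theory, the size of (1) is a question about Kolmogorov widths. Our upper bound follows the Taylor truncation method of Cohen and DeVore [8], whose general estimates were recently sharpened by Li and Zhang [9]. Such estimates give no lower bound for a particular system, and Bachmayr and Cohen [10] show that Taylor truncation can be far from optimal.

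The main contribution is the matching lower bound. We use the discontinuity of $\mathbf H$ at the band edge to show that $\mathbf S^{-1}$, on suitable inputs, multiplies many separately chosen linear functionals of the distortion. A basis must then accommodate all these products. The factorization of jumps used here is similar in spirit to Cutkosky's cutting rules [12].

## 3 Main Result

Fix $M\in\mathbb N$, $t_{max}>0$, $p\in[2,\infty)$, and a finite set $\mathcal D$ of positive integers with $3\in\mathcal D$. Put $d=\max\mathcal D$ and $m=\lceil t_{max}\rceil$. Let $\mathcal F$ be the set of all $\mathbf F=\mathbf I+\mathbf G$, with any finite number of terms in (2), such that
$$\beta_k\in\mathcal D,\qquad t_{k,i}\in[0,t_{max}],\qquad \sum_k|b_k|\le\delta.$$

Inputs range over $\mathcal U=\{u\in\ell:\|u\|_p\le1\}$. For a system $\mathbf Q$ defined on $\mathcal U$, let
$$\|\mathbf Q\|=\sup_{0\ne u\in\mathcal U}\|\mathbf Qu\|_2/\|u\|_2 .$$
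Thus $\|\mathbf{SC}-\mathbf I\|$ is the worst-case error vector magnitude (EVM). We call $\mathbf C:\mathcal U\to\ell$ an *$\epsilon$-compensator* for $\mathbf F$ if $\|\mathbf{SC}-\mathbf I\|\le\epsilon$ and the drive limit $\|\mathbf Cu\|_\infty\le3$ holds on $\mathcal U$. Define three sizes.

- $P(\epsilon)$ is the least dimension of a linear space of systems containing, for each $\mathbf F\in\mathcal F$, some $\tilde{\mathbf S}$ with $\|\mathbf S-\tilde{\mathbf S}\|\le\epsilon$.
- $N(\epsilon)$ is the least dimension of a linear space of systems containing an $\epsilon$-compensator for each $\mathbf F\in\mathcal F$.
- $R(\epsilon)$ is the least $n$ for which there are a family $\{\mathbf C_a\}_{a\in\mathbb R^n}$ and a rule $a(\mathbf F)$ making $\mathbf C_{a(\mathbf F)}$ an $\epsilon$-compensator for each $\mathbf F\in\mathcal F$. The rule must be continuous in the $b_k$ for each fixed list of monomials in (2).

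The systems in these definitions are arbitrary maps. They need not be polynomial, causal, time invariant or continuous.

We next restate the decomposition of [1, 2]. Let $\mu\in\mathcal V$ index the monomials $(\mathbf V_\mu w)[n]$ of degrees $1,\dots,d$ in the components of $w[n],\dots,w[n-m]$ that contain a component of $w[n]$. Multiplying out (2) gives, for all sequences $w$,
$$(\mathbf{GM}w)(t)=\sum_{\mu}\sum_n(\mathbf V_\mu w)[n]\,y_\mu(t-n).\tag{3}$$
The functions $y_\mu$ are unique, supported in $[0,m+1]$, and bounded by $c\sum|b_k|$. We call $y=(y_\mu)$ the *pulse vector* of $\mathbf G$. Delaying the output of $\mathbf G$ delays $y$ by the same amount.

Let $\mathcal Y$ be the space of pulse vectors obtained with the allowed degrees and delays and arbitrary complex $b_k$. Let $|y|_1$ be the infimum of $\sum|b_k|$ over the representations of $y$, and put
$$|y|_*=\max_{\omega\in\mathbb C,\ |\omega|\le\omega_c+5}|\hat y(\omega)|,\qquad \mathcal E(\omega)=\{\hat y(\omega):y\in\mathcal Y\},\qquad K=\max_{\omega\in\mathbb C}\dim\mathcal E(\omega).$$
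Clearly $1\le K\le|\mathcal V|$.

For $v\in\mathbb C^2$ let $x_v=\mathbf M(v1_0)$. For the vectors $f_r=(1,-rj)$, $r=\pm1$, we have $x_{f_r}(t)=e^{jr\omega_ct}$ on $[0,1)$, so
$$\hat x_{f_r}(\omega)=\frac{1-e^{-j\omega}}{j(\omega-r\omega_c)}.\tag{4}$$
Define $A(\Omega)v=(\hat x_v(\Omega+\omega_c),\hat x_v(\Omega-\omega_c))$. In the basis $f_{\pm1}$ its determinant is
$$\Big(\frac{1-e^{-j\Omega}}{j\Omega}\Big)^2\frac{4\omega_c^2}{4\omega_c^2-\Omega^2},$$
which is nonzero for complex $|\Omega|<2\pi$. Since $\mathbf{DHM}=\mathbf I$, it follows that $\mathbf S=\mathbf I+\boldsymbol\Delta_y$, where $\boldsymbol\Delta_yw=\sum_\mu h_\mu*\mathbf V_\mu w$ and $h_\mu$ has frequency response
$$\theta_\mu(\Omega)=A(\Omega)^{-1}\big(\hat y_\mu(\Omega+\omega_c),\ \hat y_\mu(\Omega-\omega_c)\big),\qquad -\pi<\Omega<\pi .\tag{5}$$
Formula (5) defines $\boldsymbol\Delta_y$ for any square integrable $y$ supported in $[0,m+1]$. It also extends $\theta_\mu$ holomorphically, with $|\theta_\mu|\le c|y|_*$ for $|\Omega|\le5$. In general $\theta_\mu(\pi)\ne\theta_\mu(-\pi)$.

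The *cascade* with $i$ stages maps $u$ to $w^i$, where
$$w^0=u,\qquad w^{i+1}=u-\boldsymbol\Delta_yw^i.\tag{6}$$

**Theorem 3.1.** *There is $\delta_0>0$, depending on $M,t_{max},p,\mathcal D$, such that for every fixed $\delta\in(0,\delta_0]$, as $\epsilon\to0$,*
$$P(\epsilon)\sim\frac{KE}{\log E},\qquad R(\epsilon)\sim P(\epsilon),\qquad \log N(\epsilon)\sim2\pi\sqrt{\frac{P(\epsilon)}3}.$$
*The asymptotic value of $R$ is attained by the cascade (6) with $\lceil2E\rceil$ stages.*

*Proof.* We use six lemmas. The first two give the upper bounds, and their constants do not depend on $\delta$. Throughout, $\eta>0$ is small and fixed, and is sent to zero after $\epsilon$.

**Lemma 3.2.** *There is $\rho>0$ such that, for complex $y$ with $|y|_*\le\rho$ and $u\in\mathcal U$, the iteration (6) converges to a limit $\mathbf W_yu$, with*
$$\|w^i\|_s\le2\|u\|_s,\qquad \|w^i-\mathbf W_yu\|_s\le2^{-i}\|u\|_s\qquad(s=2,p).$$
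*The limit is holomorphic in $y$, and $\|\mathbf W_y-\mathbf W_{y'}\|\le c|y-y'|_*$. For $w\in\ell$ with $\|w\|_\infty\le3$,*
$$\tfrac12\|w-\mathbf W_yu\|_2\le\|w+\boldsymbol\Delta_yw-u\|_2\le\tfrac32\|w-\mathbf W_yu\|_2.\tag{7}$$

*Proof.* Stechkin's inequality [13] states that, for $1<s<\infty$, the $\ell^s$ gain of a filter is at most $c_s$ times the sum of the supremum and the total variation of its frequency response. For $\theta_\mu$ both are at most $c|y|_*$, by Cauchy's estimate. The maps $\mathbf V_\mu$ are Lipschitz in $\ell^s$ on signals bounded by 3. Hence, for a suitable $\rho$ and all such signals,
$$\|\boldsymbol\Delta_yw-\boldsymbol\Delta_yw'\|_s\le\frac{|y|_*}{2\rho}\|w-w'\|_s\qquad(s=2,p).\tag{8}$$
By induction $\|w^i\|_s\le2\|u\|_s$, so $\|w^i\|_\infty\le2$ and (6) contracts with ratio $1/2$. The limit is a uniform limit of polynomials in $y$, hence holomorphic. The remaining inequalities follow from (8) and $\mathbf W_yu=u-\boldsymbol\Delta_y\mathbf W_yu$. ∎

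Choose pulse vectors $y^1,\dots,y^K$ of single monomials in (2), and indices $\mu_1,\dots,\mu_K$, such that the entire function $\chi(\omega)=\det(\hat y^i_{\mu_r}(\omega))$ is not identically zero. Pulse vectors depend continuously in $L^1$ on the delays. We may therefore assume that the delays of these monomials are at most $t_{max}-\tau$ for some $\tau\in(0,1]$.

**Lemma 3.3.** *There are real functions $\varphi_1,\varphi_2,\dots$ with $|\varphi_i|_*\le s_i:=\exp(ci-\frac iK\log i)$ such that the pulse vector of every $\mathbf F\in\mathcal F$ is $y=\sum a_i\varphi_i$, with $a_i$ linear in $y$ and $|a_i|\le c_0\delta$.*

*Proof.* Let $\mathcal H$ be the $L^2$ closure of the real elements of $\mathcal Y$. Take a circle centered at 0, of radius greater than $\omega_c+5$, on which $\chi\ne0$. On it the vectors $\hat y^i(\omega)$ form a basis of $\mathcal E(\omega)$. By Cramer's rule,
$$|\hat y(\omega)|\le c\max_r|\hat y_{\mu_r}(\omega)|\qquad(y\in\mathcal H).$$
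Suppose the moments of orders $0,\dots,n-1$ of each $y_{\mu_r}$ vanish. These are $Kn$ real conditions, and Taylor expansion of $e^{-j\omega t}$ then bounds the right side by $c^{n+1}\|y\|_{L^2}/n!$.

So the injective map $y\mapsto\hat y$, from $\mathcal H$ to $L^2$ of the circle, is compact, and its singular value number $Kn+1$ is at most $c^{n+1}/n!$. Let $\varphi_i$ be its orthonormal singular vectors. Cauchy's formula bounds $|\varphi_i|_*$ by $c$ times the $i$-th singular value. Finally, $|a_i|\le\|y\|_{L^2}\le c_0\delta$. ∎

**Upper bounds.** Choose $\delta_0$ with $c_0\delta_0\sum s_i\le\rho/4$. Put $n_0=\lceil(1+\eta)KE/\log E\rceil$ and $\tilde y=\sum_{i\le n_0}a_i\varphi_i$. Then
$$|y|_*\le\rho/4,\qquad|\tilde y|_*\le\rho/4,\qquad |y-\tilde y|_*=o(\epsilon).$$
By (8), $P\le n_0+1$. By Lemma 3.2, the cascade with $\tilde y$ and $\lceil2E\rceil$ stages is an $\epsilon$-compensator, so $R\le n_0$.

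For $N$, put $r_i=2c_0\delta+\rho/(4i^2s_i)$, so that $\sum r_is_i<\rho$. Expand $\mathbf W_{\tilde y}=\sum_\nu a^\nu\mathbf W^{(\nu)}$ in powers of $a_1,\dots,a_{n_0}$. The systems $\mathbf W^{(\nu)}$ are real and do not depend on $\mathbf F$. Cauchy's estimate on the polydisc with radii $r_i$ gives
$$\|a^\nu\mathbf W^{(\nu)}u\|_s\le2e^{-\lambda\cdot\nu}\|u\|_s\quad(s=2,p),\qquad \lambda_i=\log\frac{r_i}{c_0\delta}.$$
Here $\lambda_i\ge\log2$ and $\lambda_i\sim\frac iK\log i$.

Keep the terms with $\lambda\cdot\nu\le(1+\eta)E$. For $\alpha\in(0,1)$ let $Z=\prod_i(1-e^{-\alpha\lambda_i})^{-1}$. At most $e^{\alpha(1+\eta)E}Z$ terms are kept. The others have total gain at most $2e^{-(1-\alpha)(1+\eta)E}Z$, in both $\ell^2$ and $\ell^p$.

As $\alpha\to0$, the indices $i\le\alpha^{\eta-1}$ contribute $O(\alpha^{\eta-1}\log\frac1\alpha)$ to $\log Z$. The rest have $\lambda_i\ge(1-2\eta)\frac iK\log\frac1\alpha$. Since $\sum_{i\ge1}-\log(1-e^{-xi})\le\pi^2/(6x)$,
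$$\log Z\le\frac{(1+o(1))\,\pi^2K}{6(1-2\eta)\,\alpha\log(1/\alpha)}.$$
Take $\alpha=\pi\sqrt{K/(3E\log E)}$. The discarded terms have gain $o(\epsilon)$, so the truncated series obeys the drive limit and, by (7), is an $\epsilon$-compensator. Letting $\eta\to0$,
$$\log N\le(2\pi+o(1))\sqrt{KE/(3\log E)}.$$

**The band edge.** For the lower bounds we fix one auxiliary distortion. Take $\tau'\in(0,t_{max}/3]$ so small that $e^{-j\omega\tau'}$ is distinct at the four points $\pm\omega_c\pm\pi$. Choose complex $\phi_0,\dots,\phi_3$ such that $\sum_i\phi_ie^{-ji\tau'\omega}$ equals 1 at $\omega_c+\pi$ and 0 at the other three points. Let $y_\circ\in\mathcal Y$ be the pulse vector of $\sum_i\phi_i\,x(t-i\tau')^3$.

The system $\boldsymbol\Delta_{y_\circ}$ involves only cubic monomials of $w[n]$. By (5), its form $\sum_\mu\theta_\mu(\Omega)V_\mu(v)$ vanishes at $\Omega=-\pi$ and equals $\gamma[v,v,v]\,\xi$ at $\Omega=\pi$, where
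$$\xi=A(\pi)^{-1}(1,0),\qquad\gamma[v,v',v'']=\int_0^1x_vx_{v'}x_{v''}\,e^{-j(\omega_c+\pi)t}dt .$$
Explicitly,
$$\gamma[f_r,f_{r'},f_{r''}]=\frac{2}{j\big(\pi+(1-r-r'-r'')\omega_c\big)}.\tag{9}$$

Identify $Y\in\mathbb C^{\mathcal V}$ with the polynomial $\sum Y_\mu(\mathbf V_\mu w)[n]$. Let $\Pi\subset\mathbb C^{\mathcal V}$ consist of the quadratic forms $\gamma[w[n],w[n],v]$, $v\in\mathbb C^2$. Let $\Lambda$ be the orthogonal projection with kernel $\Pi$.

**Lemma 3.4.**

1. *$\gamma[\xi,\xi,f_1]\ne0$.*
2. *The functionals $\gamma[v,v,\cdot\,]$ span the dual of $\mathbb C^2$.*
3. *$\mathcal E(\omega)\cap\Pi=\{0\}$ for $\omega_c<\omega<\omega_c+\pi$.*

*Proof.* By (4), $\xi$ is a nonzero multiple of $(4M-1)f_1+f_{-1}$. By (9), $\gamma[\xi,\xi,f_1]$ is then a nonzero multiple of $4M-1+\frac1{4M+1}$. This proves 1.

Describe a symmetric bilinear form $Y$ by the triple $(Y[f_1,f_1],Y[f_1,f_{-1}],Y[f_{-1},f_{-1}])$, and put
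$$\kappa(\omega)=\Big(\frac1{\omega-2\omega_c},\ \frac1\omega,\ \frac1{\omega+2\omega_c}\Big).$$
By (9), $\gamma[\cdot,\cdot,f_1]$ and $\gamma[\cdot,\cdot,f_{-1}]$ are nonzero multiples of $\kappa(\pi)$ and $\kappa(\pi+2\omega_c)$. For $\omega$ as in 3, these two vectors and $\kappa(\omega)$ form a nonsingular Cauchy matrix. In particular $v\mapsto\gamma[\cdot,\cdot,v]$ is injective, which is equivalent to 2.

Now let $\hat y(\omega)=Y\in\Pi$. Apply $\mathbf{GM}$ to $s_1f_r+s_2v1_0$, a constant plus a unit sample. Take the coefficient of $s_1s_2$, and evaluate its Fourier transform at $\omega$. By (3) the result is $2Y[f_r,v]$. On the other hand, the constant is modulated to $e^{jr\omega_ct}$, so by (2) the result is $\hat x_v(\omega-r\omega_c)$ times a factor independent of $v$. By (4),
$$Y[f_r,f_{r'}]=\frac{\alpha_r}{\omega-(r+r')\omega_c}$$
for some $\alpha_{\pm1}$, and symmetry gives $\alpha_1=\alpha_{-1}$. So $Y$ is a multiple of $\kappa(\omega)$ lying in $\Pi$, and hence $Y=0$. ∎

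Let $l$ be a large integer and $\zeta(\omega)=l(1-e^{-j\omega\tau/l})$. For $n\in[0:l-1]$ and $i\in[1:K]$, define $g_{nK+i}$ by $\hat g_{nK+i}=\zeta^n\hat y^i$. This is a real finite difference of $y^i$ with total added delay at most $\tau$. Therefore it lies in $\mathcal Y$, and
$$|g_{nK+i}|_1\le(2l)^n,\qquad|g_{nK+i}|_*\le c^l.\tag{10}$$
We regard $h[n]=(h_\mu[n])_\mu$ as a matrix with two rows, and let $\Lambda$ act on each row.

**Lemma 3.5.** *If $y=\sum_{r\le Kl}a_rg_r$, then $\max|a_r|\le c^l\|\Lambda h\|_2$ and $\max|a_r|\le c^l\|\boldsymbol\Delta_y\|$.*

*Proof.* Fix a compact interval $\mathcal I\subset(\omega_c,\omega_c+\pi)$ of positive length on which $\chi\ne0$. On it $|\zeta|\le c$ and $|\zeta(\omega)-\zeta(\omega')|\ge|\omega-\omega'|/c$. For a polynomial $q$ of degree at most $l$, these two properties imply
$$\max|\text{coefficients of }q|\le c^l\int_{\mathcal I}|q(\zeta(\omega))|\,d\omega.\tag{11}$$
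Indeed, interpolate at $l+1$ points spaced $|\mathcal I|/(l+1)$ apart. The Lagrange denominators are at least $(cl)^{-l}\,i!\,(l-i)!$, hence at least $c^{-l}$. Averaging over the position of the grid gives (11).

Write $\hat y=\sum_iq_i(\zeta)\hat y^i$, so that the $a_r$ are the coefficients of the $q_i$. By Lemma 3.4, the vectors $\Lambda\hat y^i(\omega)$ are independent on $\mathcal I$. Hence $|q_i(\zeta)|\le c|\Lambda\hat y|$ there. The first claim follows from (11), (5) and Parseval's identity.

For inputs supported in $[-m:0]$, $\boldsymbol\Delta_yu$ is a polynomial of degree at most $d$ in a fixed number of variables. Its coefficient at the monomial $(\mathbf V_\mu u)[0]$ is $h_\mu$. Thus $\|h\|_2\le c\|\boldsymbol\Delta_y\|$, which gives the second claim. ∎

**Lower bounds for $P$ and $R$.** We will twice use the following observation. If more than $\dim X$ systems each lie within $\epsilon'$ of an element of a linear space $X$, then these elements are linearly dependent. So some combination of the systems, with largest coefficient of modulus 1, has norm at most $\epsilon'$ times their number.

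Take $l=\lfloor(1-\eta)E/\log E\rfloor$. If $P+1<Kl$, apply the observation to the systems $\delta(2l)^{-l}\boldsymbol\Delta_{g_r}$ and the model space enlarged by $\mathbf I$. Lemma 3.5 gives $\epsilon\ge(cl)^{-l}$, which is false for small $\epsilon$.

If $R<Kl$, we follow [11] and apply the Borsuk–Ulam theorem to the real sphere $\max|a_r|=\delta/(Kl(2l)^l)$. It gives a point $y=\sum a_rg_r$ such that $y$ and $-y$ receive the same compensator $\mathbf C$. Then $\|\mathbf C-\mathbf I\|\le\epsilon$ and $\|\boldsymbol\Delta_y\mathbf C\|\le\epsilon$, so $\|\boldsymbol\Delta_y\|\le2\epsilon$ by (8). Again $\epsilon\ge(cl)^{-l}$. This proves the statements about $P$ and $R$.

**Probes.** Consider the conditions
$$\theta_\mu(\pi)=\theta_\mu(-\pi)=0,\qquad h_\mu[n]=0\ \text{ for }|n|\le2m\qquad(\mu\in\mathcal V).\tag{12}$$
They are $n_1=2|\mathcal V|(4m+3)$ linear equations in $y$. Put $L=Kl-n_1$. Choose successively $\tilde g_1,\dots,\tilde g_L$ satisfying (12), with $\tilde g_r$ in the complex span of $g_1,\dots,g_{r+n_1}$ and with orthonormal coefficient vectors. By (10),
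$$|\tilde g_r|_1\le Kl\,(2l)^{(r+n_1)/K},\qquad|\tilde g_r|_*\le c^l.\tag{13}$$

A *tone* $(v,\Omega)$ is the sequence $ve^{j\Omega n}$. For a list $B$ of tones $(v_i,\Omega_i)$, let $\Omega_B=\sum\Omega_i$ and
$$\hat\Delta_y(B)=\sum_\mu\theta_\mu(\langle\Omega_B\rangle)\ \Big[\prod_is_i\Big]\Big(\mathbf V_\mu\sum_is_iv_ie^{j\Omega_i\,\cdot}\Big)[0].\tag{14}$$
If the signals $z_i$ are superpositions of tones with bounded spectral densities, then $[\prod s_i]\boldsymbol\Delta_y(\sum s_iz_i)$ is the corresponding superposition of the tones $(\hat\Delta_y(B),\Omega_B)$.

A *probe* consists of a degree $\beta\in[1:d]$, standard basis vectors $v_1,\dots,v_{\beta+2}$ of $\mathbb R^2$, and two frequency lists $\Omega^+,\Omega^-$ in
$$\mathbb T_\beta=\Big\{\Omega\in(\mathbb R/2\pi\mathbb Z)^{\beta+2}:\ \sum_i\Omega_i=\pi\Big\}.$$
It defines the linear functional $T(y)=T(y,\Omega^+)-T(y,\Omega^-)$, where
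$$T(y,\Omega)=6\sum_{i<i'}\gamma\big[v_i,\ v_{i'},\ \hat\Delta_y\big((v_r,\Omega_r)_{r\ne i,i'}\big)\big].\tag{15}$$

**Lemma 3.6.** *Let $y=\sum a_r\tilde g_r$ with $\max|a_r|=1$. There are $\beta$ and $v_1,\dots,v_{\beta+2}$ such that, for independent uniform $\Omega^\pm\in\mathbb T_\beta$, we have $|T(y)|\ge c^{-l}$ with probability at least $c^{-l}$.*

*Proof.* Let $\upsilon$ be the largest value of $\mathbb E|T(y)|$ over $\beta$ and the $v_i$. Since $|T(y)|\le c^l$, it suffices to show $\upsilon\ge c^{-l}$.

Let $\boldsymbol\Delta^\beta$ be the part of $\boldsymbol\Delta_y$ of degree $\beta$. For finitely supported $z$ put
$$\Gamma(z)=3\sum_n(-1)^n\gamma\big[z[n],z[n],(\boldsymbol\Delta^\beta z)[n]\big].$$
For integers $n_1',\dots,n'_{\beta+2}$,
$$\Big[\prod s_i\Big]\Gamma\Big(\sum s_iv_i1_{n_i'}\Big)=\mathbb E\Big[T(y,\Omega)\,e^{-j\sum\Omega_in_i'}\Big].$$
To check this for the term $(i,i')$ of (15), eliminate $\Omega_{i'}$ using $\sum\Omega_r=\pi$. Averaging over $\Omega_i$ forces $n'_i=n'_{i'}$. The remaining average is the response (14) to unit samples, evaluated at time $n'_i$ and multiplied by $(-1)^{n'_i}$.

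If the $n'_i$ are not all equal, the exponential has mean zero, so the right side has modulus at most $\upsilon$. Thus every monomial of $\Gamma$ involving two different times has a coefficient of modulus at most $\upsilon$.

Take $z=v1_n+z'$, with $|n|>2m$ and $z'$ supported in $[-m:0]$. No monomial $\mathbf V_\mu$ reaches both supports, so $\boldsymbol\Delta^\beta z=\boldsymbol\Delta^\beta(v1_n)+\boldsymbol\Delta^\beta z'$. Collect the terms of $\Gamma(z)/3$ that are quadratic in $v$ and contain a component of $z'[0]$. For $\beta\ne2$ they are
$$(-1)^n\sum_{\deg\mu=\beta}\gamma[v,v,h_\mu[n]]\,(\mathbf V_\mu z')[0].$$
For $\beta=2$ there is one additional term, $\gamma[z'[0],z'[0],(\boldsymbol\Delta^2(v1_n))[0]]$, and it belongs to $\Pi$.

Combining all degrees, the vector $(\gamma[v,v,h_\mu[n]])_\mu$ lies within $c\upsilon|v|^2$ of $\Pi$. By Lemma 3.4, $|\Lambda h[n]|\le c\upsilon$. By (12), this also holds for $|n|\le2m$.

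Since $\theta_\mu(\pm\pi)=0$, two integrations by parts give $\|h\|_1\le c^l$. Hence $\|\Lambda h\|_2^2\le c^l\upsilon$. Some coefficient of $y$ in the $g_r$ has modulus at least $(Kl)^{-1/2}$, so Lemma 3.5 gives $\upsilon\ge c^{-l}$. ∎

The next lemma is the core of the proof. For $k\in[1:l]$ and $1\le\nu_1\le\dots\le\nu_k\le L$, let $\boldsymbol\Phi_\nu$ be the coefficient of $t^{2k}t_1\cdots t_k$ in the Taylor expansion of $\mathbf W_y$, where
$$y=ty_\circ+t_1\tilde g_{\nu_1}+\dots+t_k\tilde g_{\nu_k}.$$

**Lemma 3.7.** *For large $l$ and each $k\in[1:l]$, every combination $\boldsymbol\Phi=\sum_\nu a_\nu\boldsymbol\Phi_\nu$ with $\max|a_\nu|=1$ satisfies $\|\boldsymbol\Phi\|\ge c^{-l^2}$.*

*Proof.* **Step 1: trees.** Comparing Taylor coefficients in $w=u-\boldsymbol\Delta_yw$ shows that $\boldsymbol\Phi$ is a polynomial system of degree at most $1+3k(d-1)$.

Recall Markov's inequality: $\max|q'|\le n^2\max|q|$ on $[-1,1]$ for polynomials of degree $n$. For complex signals $z_i$, $i\in I$, with $|I|\le(d+3)l+1$, it yields
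$$\Big|\Big[\prod s_i\Big]\Big(\boldsymbol\Phi\sum s_iz_i\Big)[0]\Big|\le c^{l^2}\,\|\boldsymbol\Phi\|\prod\|z_i\|_2.\tag{16}$$
To see this, split the $z_i$ into real and imaginary parts and scale these to norm $1/|I|$. Then $\sum s_iz_i\in\mathcal U$ for $s\in[-1,1]^I$, and Markov's inequality applies in each variable.

Repeated substitution in $w=u-\boldsymbol\Delta_yw$ writes $[\prod s_i]\boldsymbol\Phi_\nu(\sum s_iz_i)$ as a sum over rooted trees with leaf set $I$ and $3k$ internal vertices.

- There are $2k$ *mixers*. Each is labelled $y_\circ$ and has exactly three children.
- There are $k$ *test vertices*. They carry the labels $\tilde g_{\nu_1},\dots,\tilde g_{\nu_k}$ in any order, and each has between 1 and $d$ children.

When the leaves carry tones, a vertex labelled $y$ applies $-\hat\Delta_y$ to the tones of its children. Its frequency is $\Omega_B$, where $B$ is the set of leaves below it. The *value* of the tree is the vector at the root. There are at most $(cl)^{cl}$ trees.

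**Step 2: choice of probes.** We claim that there are probes $T_1,\dots,T_k$ with two properties. The first is
$$\Big|\sum_\nu a_\nu\sum_{\varpi}\prod_{i=1}^kT_i(\tilde g_{\nu_{\varpi(i)}})\Big|\ge c^{-l^2},\tag{17}$$
where $\varpi$ runs over the permutations of $[1:k]$. The second is *separation*. Select either frequency list from each probe. Then any sum of the selected frequencies that uses some, but not all, entries of at least one list is at distance at least $c_1^{-l}$ from $\pi\mathbb Z$.

The sum in (17) equals $\sum_{r\in[1:L]^k}\tilde a_r\prod T_i(\tilde g_{r_i})$, where each $\tilde a_r$ is a positive integer multiple of the corresponding $a_\nu$. Contract this tensor with one probe at a time.

At step $i$, take a largest entry of the current tensor, and freeze its indices $r_{i+1},\dots,r_k$. Apply Lemma 3.6 to the resulting vector, indexed by $r_i$. With probability at least $c^{-l}$, contraction with $T_i$ leaves an entry at least $c^{-l}$ times as large.

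The sums whose last partly used list belongs to probe $i$ impose at most $c^l$ separation conditions, since complete lists sum to $\pi$. Given the earlier probes, each such sum is uniformly distributed modulo $2\pi$. For $c_1$ large, the probability that some condition fails is therefore smaller than the probability supplied by Lemma 3.6. So $T_i$ can be chosen, and $k\le l$ steps prove the claim.

**Step 3: jumps at the band edge.** Divide the leaves into groups $B_0,\dots,B_{2k}$, as follows.

- $B_0$ is the single tone $(\xi,\pi)$.
- $B_{2i-1}$ holds the tones of probe $i$, using the list $\Omega^+$ or $\Omega^-$ according to a sign $\sigma'_i$.
- $B_{2i}$, for $i\ge1$, is the single tone $(f_1,\pi)$.

Each group has total frequency $\pi$. By separation, a vertex has frequency $\pi$ modulo $2\pi$ exactly when its leaf set is a union of an odd number of groups. We say that such a vertex has *type* $\alpha$ if the last of these groups is $B_\alpha$.

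Given signs $\sigma_1,\dots,\sigma_{2k}$, and $\sigma_0=1$, let each vertex of type $\alpha$ evaluate its $\theta_\mu$ at $\sigma_\alpha\pi$. Let $\Psi_{\sigma,\sigma'}$ be the resulting sum of tree values, weighted by the $a_\nu$. We will show that
$$\sum_{\sigma,\sigma'}\Big(\prod_\alpha\sigma_\alpha\prod_i\sigma'_i\Big)\Psi_{\sigma,\sigma'}=\big(-6\gamma[\xi,\xi,f_1]\big)^k\,\xi\ \sum_\nu a_\nu\sum_\varpi\prod_iT_i(\tilde g_{\nu_{\varpi(i)}}).\tag{18}$$

A tree in which a test vertex has a type has value zero, by (12). A tree with no vertex of type $\alpha$, for some $\alpha\ge1$, cancels in the sum over $\sigma_\alpha$. A surviving tree therefore has a mixer of each type $1,\dots,2k$, and this accounts for all its mixers.

Let $I_\alpha$ be the leaf set of the mixer of type $\alpha$, and let $I_0=B_0$. Any two leaf sets are nested or disjoint. We show by induction that
$$I_{2i-1}=B_{2i-1},\qquad I_{2i}=B_0\cup\dots\cup B_{2i}.$$
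The set $I_{2i-1}$ is either $B_{2i-1}$ or $I_{2i-2}\cup B_{2i-1}$. The latter has an even number of groups, so it is excluded. The set $I_{2i}$ consists of $B_{2i}$ together with none, one or both of $I_{2i-2},I_{2i-1}$. One gives an even number of groups. None gives a single leaf, which is impossible for a mixer. So it contains both.

The three children of the mixer of type $2i$ thus have leaf sets $I_{2i-2}$, $I_{2i-1}$ and $B_{2i}$. A test vertex not lying below a mixer of odd type would therefore have a type. Hence all test vertices lie below mixers of odd type.

Only $\sigma=(1,\dots,1)$ contributes, because mixers vanish at $-\pi$. Every mixer then applies $-6\gamma[\cdot,\cdot,\cdot]\,\xi$. Give the test vertices the common label $y'=\sum t_r\tilde g_{\nu_r}$, and sum over the subtrees below the mixer of type $2i-1$. As a formal series in $y'$, its output is
$$\big(\text{const}+T_i(y',\Omega^{\sigma_i'})+\text{terms of higher order in }y'\big)\,\xi .$$
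The linear term is (15). The constant is $-6\gamma[v_1,v_2,v_3]$ if the probe has three tones, and is zero otherwise. It does not depend on the frequencies, so the signed sum over $\sigma'_i$ removes it.

The mixers of even type multiply these $k$ scalar factors together, and contribute $(-6\gamma[\xi,\xi,f_1])^k$. Since no factor has a constant term, the coefficient of $t_1\cdots t_k$ comes from the product of the linear terms. This is (18).

By (17), (18) and Lemma 3.4, one of the $2^{3k}$ sign choices satisfies $|\Psi_{\sigma,\sigma'}|\ge c^{-l^2}$. Fix that choice.

**Step 4: inputs of finite energy.** Let $\varrho_\alpha=c_2^{-l}(2d+6)^{\alpha-2k}$, with $c_2$ large. Shift the frequency of each leaf $i\in B_\alpha$ by $-\sigma_\alpha\varrho_\alpha x_i$, where $x_i\in[1,2]$.

A group has at most $d+2$ leaves, so the total shift of $B_\alpha$ exceeds that of all earlier groups combined. Hence a vertex of type $\alpha$ now has reduced frequency just inside the band, next to $\sigma_\alpha\pi$. By separation, no other vertex crosses the band edge.

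On this box of shifts, the weighted sum of tree values therefore agrees with a single holomorphic function of the shifts, whose value at zero is $\Psi_{\sigma,\sigma'}$. Since $\pi+1<5$, this function is defined on the polydisc of radius $1/|I|$. There it is bounded by $c^{l^2}$, by (13) and the count of trees and of indices $\nu$.

Let $q_0,\dots,q_l$ be the orthonormal polynomials for the weight $((x-1)(2-x))^l$ on $[1,2]$, and put
$$\psi(x)=((x-1)(2-x))^l\sum_{r=0}^lq_r(0)q_r(x).$$
Then $\int_1^2\psi q=q(0)$ for every polynomial $q$ of degree at most $l$. The weight is at least $c^{-l}$ on $[\frac54,\frac74]$. Applying (11) there, with $\zeta(x)=x$, bounds the coefficients of the $q_r$, and hence of $\psi$, by $c^l$.

For a leaf $i\in B_\alpha$ with tone $(v_i,\Omega_i)$, define
$$z_i[n]=v_i\int_1^2\psi(x)\,e^{j(\Omega_i-\sigma_\alpha\varrho_\alpha x)n}dx.\tag{19}$$
Parseval's identity gives $\|z_i\|_2\le c^l\varrho_0^{-1/2}$.

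The coefficient in (16) is the integral of our holomorphic function against $\prod\psi(x_i)$. Its Taylor polynomial of total degree $l$ contributes exactly $\Psi_{\sigma,\sigma'}$. By Cauchy's estimate along rays, the remainder contributes at most $c^{l^2}(2|I|c_2^{-l})^{l+1}$, with $c$ independent of $c_2$.

Fix $c_2$ so large that this is at most $|\Psi_{\sigma,\sigma'}|/2$. The left side of (16) is then at least $c^{-l^2}$, while $\prod\|z_i\|_2\le c^{l^2}$. This proves Lemma 3.7. ∎

**Lower bound for $N$.** Let $X$ be the complex span of an admissible space of dimension $N$. Distance to $X$ is a seminorm on systems of finite gain.

Let $y\in\mathcal Y$ be real with $|y|_1<\delta$. By (7), $\operatorname{dist}(\mathbf W_{ty},X)\le2\epsilon$ for $t\in[-1,1]$. Write $\mathbf W_{ty}=\sum_nt^n\mathbf W_n(y)$. Since $|y|_*\le\rho/4$, we have $\|\mathbf W_n(y)\|\le2\cdot4^{-n}$. The truncation at degree $\lceil E\rceil$ is thus within $3\epsilon$ of $X$ on $[-1,1]$.

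Markov's inequality holds for seminorms, by the Hahn–Banach theorem. Applying it $n$ times gives
$$\operatorname{dist}(\mathbf W_n(y),X)\le3\epsilon\lceil E\rceil^{2n}\qquad(n\le E).$$
Now use the polarization identity
$$[t_1\cdots t_n]\,\mathbf W_n\Big(\sum t_iy_i\Big)=2^{-n}\sum_{\sigma\in\{\pm1\}^n}\Big(\prod\sigma_i\Big)\mathbf W_n\Big(\sum\sigma_iy_i\Big).$$
After scaling and splitting into real and imaginary parts, it shows that for all $y_i\in\mathcal Y$ the left side is within
$$3\epsilon\,(c\,nE^2)^n\prod|y_i|_1$$
of $X$. Take $n=3k$, with $2k$ of the $y_i$ equal to $y_\circ$ and the rest equal to the $\tilde g_{\nu_i}$. The left side becomes $(2k)!\,\boldsymbol\Phi_\nu$. By (13), for $k\le l\le E/3$,
$$\operatorname{dist}(\boldsymbol\Phi_\nu,X)\le\epsilon\,E^{cl}\,(2l)^{(\nu_1+\dots+\nu_k)/K}.\tag{20}$$

Choose
$$l=\big\lceil E^{1/2}(\log E)^{-1/4}\big\rceil,\qquad n_*=\big\lfloor2(1-\eta)KE/\log E\big\rfloor .$$
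Then $l^2=o(E)$ and $n_*=o(l^2)$. Let $\mathcal N_k$ be the set of $\nu$ with $k$ entries and $\sum\nu_i\le n_*$. It has $e^{o(E)}$ elements, and for each of them the bound (20) is at most $e^{-\eta E+o(E)}$.

If $|\mathcal N_k|>N$, our earlier observation gives a combination with $\max|a_\nu|=1$ and norm at most $e^{-\eta E+o(E)}$. But Lemma 3.7 says that this norm is at least $c^{-l^2}=e^{-o(E)}$. Hence, for small $\epsilon$,
$$N\ge|\mathcal N_k|\qquad\text{for every }k\in[1:l].$$
Put $b=\lfloor l/2\rfloor\le L$. It follows that $lN$ is at least the number of nonempty partitions of size at most $n_*$ whose diagrams fit in a $b\times b$ square.

Any partition of $n_*$ is determined by its part inside the square, its part to the right of the square, and its part below it. Up to transposition, each of the last two has at most $s=\lceil n_*/b\rceil=o(\sqrt{n_*})$ rows. The number of partitions of size at most $n_*$ with at most $s$ rows is at most
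$$e^{s}\prod_{i=1}^s\big(1-e^{-is/n_*}\big)^{-1}\le\big(2e^2n_*/s^2\big)^s=e^{o(\sqrt{n_*})}.$$
By the Hardy–Ramanujan theorem [14], the logarithm of the number of partitions of $n$ is asymptotic to $\pi\sqrt{2n/3}$. Therefore
$$\log N\ge(\pi-o(1))\sqrt{2n_*/3}=(2\pi-o(1))\sqrt{\frac{(1-\eta)KE}{3\log E}} .$$
Letting $\eta\to0$ completes the proof of Theorem 3.1. ∎

## 4 Results for QAM Data

The simulations in [1] measure EVM on a QAM sequence, for a cubic distortion with delays of at most one sampling interval. The corresponding class, $\mathcal D=\{3\}$ and $t_{max}=1$, is covered by Theorem 3.1 for small $\delta$. It has $K\le16$, since $\mathcal V$ contains 16 cubic monomials.

We report no simulations. Instead we prove that the law for $N$ persists when the worst-case EVM is replaced by an average over random QAM data. The set of inputs must grow as $\epsilon\to0$, since a fixed finite set can be handled by a look-up table.

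Let $J=\lceil e^{\sqrt E}\rceil$, $Q=\lceil\sqrt E\rceil$ and $a=(2J+1)^{-1/p}/\sqrt2$. Let $u$ vanish outside $[-J:J]$. Inside, let all its components be independent and uniform on $Q$ equally spaced levels from $-a$ to $a$. This is a burst of square QAM symbols, with about $\log(1/\epsilon)$ constellation points, and it lies in $\mathcal U$. Put
$$\|\mathbf Q\|_{rms}=\big(\mathbb E\|\mathbf Qu\|_2^2\,/\,\mathbb E\|u\|_2^2\big)^{1/2}.$$
Define $N_{rms}(\epsilon)$ like $N(\epsilon)$, using this seminorm and imposing the drive limit only on these bursts.

**Corollary 4.1.** *Under the assumptions of Theorem 3.1, $\log N_{rms}(\epsilon)\sim2\pi\sqrt{P(\epsilon)/3}$.*

*Proof.* Clearly $N_{rms}\le N$. Since (7) holds for each input separately, (20) remains valid for $\|\cdot\|_{rms}$. It therefore suffices to show $\|\boldsymbol\Phi\|_{rms}\ge e^{-o(E)}$ for $\boldsymbol\Phi$ as in Lemma 3.7, with $l=\lceil E^{1/2}(\log E)^{-1/4}\rceil$.

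The polynomial $\psi$ vanishes to order $l$ at both endpoints. Integrating (19) by parts $l$ times gives $|z_i[n]|\le c^{l^2}|n|^{-l}$. Cauchy's estimate and (13) give $\|\boldsymbol\Phi\|\le c^{l^2}$. By (16) and multilinearity, truncating all $z_i$ to $[-J:J]$ changes the coefficient in (16) by at most $c^{l^2}J^{1-l}$. Since $\log J/l\to\infty$, that coefficient still has modulus at least $c^{-l^2}$.

Repeat the proof of (16) with the signals scaled to norm $a/|I|$. It shows that the polynomial $f(u)=(\boldsymbol\Phi u)[0]$ has supremum at least $a^{|I|}c^{-l^2}=e^{-o(E)}$ on the cube $[-a,a]^{4J+2}$.

The degree $n$ of $f$ satisfies $n\le cl<Q$. Expand $f$ in products of the orthonormal polynomials of the $Q$-level distribution. Such a polynomial of degree $r\ge1$ is at most $\sqrt Q$ in modulus at the levels. By Lagrange interpolation it is at most $Q^{3r}$ on $[-a,a]$. There are at most $(4J+3)^n$ products of total degree at most $n$, so the Cauchy–Schwarz inequality gives
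$$\sup|f|\le(4J+3)^{n/2}Q^{3n}\,(\mathbb E|f|^2)^{1/2}=e^{o(E)}(\mathbb E|f|^2)^{1/2}.$$
Finally $\mathbb E\|u\|_2^2\le2J+1=e^{o(E)}$, and the claim follows. ∎

## 5 Discussion

For the weak distortions considered here, Theorem 3.1 clarifies the role of the structure found in [1]. Short-memory monomials followed by fixed linear filters give a *model* of asymptotically minimal size. Repeating that block with shared coefficients gives a *compensator* with the asymptotically minimal number of coefficients, and these are the coefficients of the model itself. Flattening the compensator into the form (1) raises the count from $P$ to $\exp((2\pi+o(1))\sqrt{P/3})$, whatever basis is used. The constant $2\pi/\sqrt3$ does not depend on the carrier, the degrees or the memory depth, which may be an arbitrarily small fraction of a symbol.

The gap comes from the nonlinearity. If $\mathcal D=\{1\}$, the inverse is a linear filter whose frequency response is holomorphic and bounded for $|\Omega|\le5$ when $\delta$ is small. Its Taylor polynomials then give a basis of size $O(E)$.

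The result has several limits. It is asymptotic, and the proof gives no useful numerical bound at practical EVM levels. The lower bound uses the discontinuity of the ideal filter, and we make no claim for smooth filters. The count $N$ refers to one basis serving the whole class, and does not limit the pruning of that basis for a single known device. Finally, the compensators attaining the upper bounds use ideal non-causal filters, so the cost of finite latency is a separate question.
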